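# COVARIANCE MATCHING FOR LOG-CONCAVE TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Is covariance matching still the right choice of source when the data are not Gaussian? For Gaussian targets it is known to minimize the endpoint Wasserstein error of uniform-Euler flow matching. We prove an endpoint theorem for all log-concave targets. In the metric whitened by the target covariance $B$, the matched source has error at most $C\sqrt d/N$ after $N\ge2$ steps, with $C$ universal. Matching is therefore minimax among Gaussian sources up to a constant factor. The bound has no logarithmic loss and needs no smoothness, strong convexity or early stopping. On an explicit nonparametric class of strongly log-concave targets, matching is the unique minimax source and the minimax value equals the Gaussian error for every $N\ge2$. In the Euclidean metric, the worst log-concave error of matching is of order $\sqrt{d\|B\|_{\rm op}}/N$, whereas the Gaussian error is of order $\sqrt{\operatorname{tr}B}/N$. In that metric, white noise can beat matching by a factor of order $\sqrt d$.

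## 1 INTRODUCTION

A flow-matching sampler with few steps makes an error even when its velocity field is exact, and this error depends on the source. Anonymous (2026) solved the resulting design problem for Gaussian data. With source $\mathcal N(0,A)$, target $\mathcal N(0,B)$, independent coupling, linear interpolation and $N\ge2$ uniform Euler steps, the endpoint $W_2$ error is at least $\varepsilon_N\sqrt{\operatorname{tr}B}$, with equality only at $A=B$. Here $\varepsilon_N$ is explicit and of order $1/N$. The proof diagonalizes a linear velocity field. For other targets, that paper controls the covariance lost in a single step started from the true interpolation law, and it notes that this does not give an endpoint bound.

The obstacle is that the numerical trajectory leaves the true law, after which a nonlinear field can amplify its errors. For a general log-concave target, the available Lipschitz bound allows an error made at time $t$ to grow by a factor of order $1/t$. The field can also become singular as $t\to1$, for instance near the boundary of a convex body.

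We control both effects with constants that depend only on the covariances, and obtain three results.

- For every log-concave target, the whitened endpoint error of matching is at most a universal multiple of the Gaussian optimum (Theorem 1). The Gaussian formula also gives the worst-case order for every source that is comparable to a multiple of $B$.
- The exact optimal value and the uniqueness of the optimal source persist, in minimax form, on an infinite-dimensional class of non-Gaussian targets (Theorem 2).
- We find the worst-case Euclidean error of matching for every $B$, $d$ and $N\ge2$, up to universal constants (Theorem 3). It shows that the whitening in Theorem 1 cannot be dropped.

**Closest prior work.** Our Gaussian lower bounds are those of Anonymous (2026). Among upper bounds for deterministic samplers, Stéphanovitch (2026) obtains the rate $\sqrt d\log^2N/N$ for Hölder perturbations of strongly log-concave laws. Vardanyan & Dalalyan (2026) obtain $\sqrt d/N$ for an exponential Euler scheme on a tailored grid, under a uniform bound on posterior covariances. Both hypotheses force sub-Gaussian tails, and the resulting constants are not controlled by $B$. Koike (2026) treats general log-concave targets for the stochastic DDPM sampler, using a martingale structure that deterministic Euler lacks. We use the recently proved Kannan–Lovász–Simonovits (KLS) theorem (Bizeul et al., 2026) at one point. Appendix B records the origin of the other tools.

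## 2 SOURCE COVARIANCE AND LOG-CONCAVE ENDPOINT ERROR

Let $\mathcal C(B)$ be the set of centred log-concave laws on $\mathbb R^d$ with covariance $B\succ0$. Draw $x_1\sim\mu$ and $x_0\sim\mathcal N(0,A)$ independently, with $A\succ0$, and put $x_t=(1-t)x_0+tx_1$. Let $P_{N,A,\mu}$ be the law reached from the source after $N$ uniform Euler steps on the field $\mathbb E[x_1-x_0\mid x_t=x]$. We write $W_{2,B}$ for the Wasserstein distance associated with the norm $|B^{-1/2}x|$.

Throughout, $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm and $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$. The positive constants $C$ and $c_0$ are universal and may change from line to line.

### 2.1 VARIANCE RATIOS AND THE ANGULAR SAMPLER

Let $r_1\le\dots\le r_d$ be the eigenvalues of $B^{-1/2}AB^{-1/2}$, and let $\kappa=r_d/r_1$. For $r>0$ define

$$\theta_n=\arctan\frac{n}{(N-n)\sqrt r},\qquad \delta_n=\theta_{n+1}-\theta_n,\qquad \varepsilon_N(r)=1-\prod_{n=0}^{N-1}\cos\delta_n, \tag{1}$$

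with $\theta_N=\pi/2$, and put $\varepsilon_N=\varepsilon_N(1)$. We quote two facts from Anonymous (2026, Proposition 2, Lemma A.1 and Theorem A.1). For $\mu=\mathcal N(0,B)$,

$$W_{2,B}(P_{N,A,\mu},\mu)=\mathcal G_N(A;B):=\Big(\sum_k\varepsilon_N(r_k)^2\Big)^{1/2}. \tag{2}$$

For $N\ge2$,

$$\varepsilon_N(r)=\varepsilon_N(1/r)\ge\varepsilon_N,\quad\text{with equality only at }r=1. \tag{3}$$

The same angles describe the sampler for any target. The sampler commutes with invertible linear maps, so we may apply $\sqrt{r_1}A^{-1/2}$. The source becomes $\sqrt{r_1}Z$ with $Z\sim\mathcal N(0,I)$. The target becomes a centred log-concave vector $X$ with

$$\kappa^{-1}I\preceq S:=\operatorname{Cov}X\preceq I. \tag{4}$$

Write $s=\sin\theta$ and $c=\cos\theta$, and set

$$Y_\theta=cZ+sX,\qquad u_\theta(y)=\mathbb E[cX-sZ\mid Y_\theta=y].$$

In particular $u_0=0$. An Euler step of length $h$ is the map $x\mapsto\mathbb E[x_{t+h}\mid x_t=x]$. Divide the state at time $t$ by $((1-t)^2r_1+t^2)^{1/2}$, which equals one at $t=1$. The sampler then reads

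$$\hat y_{n+1}=T_n(\hat y_n),\qquad T_n(y)=\cos\delta_n\,y+\sin\delta_n\,u_{\theta_n}(y),\qquad \hat y_0\sim\mathcal N(0,I), \tag{5}$$

on the grid (1) with $r=r_1$. We couple it to the exact flow $\dot y_\theta=u_\theta(y_\theta)$ by taking $\hat y_0=y_0$. Each $y_\theta$ has the law of $Y_\theta$ (Appendix A).

### 2.2 ACCELERATION AND EULER ENDPOINT ERROR

The local error of (5) is an integral of $a_\theta=\ddot y_\theta+y_\theta$. The next three propositions hold for every centred log-concave $X$ satisfying (4) with some $\kappa\ge1$. The first shows that, once a linear term is removed, $a_\theta$ is integrable even against the amplification factor $1/\sin\theta$.

**Proposition 1 (integrated acceleration).**

$$\int_0^{\pi/2}\frac{\|a_\theta-Sy_\theta\|}{\sin\theta}\,d\theta\le C\sqrt d\,\log(e\kappa).$$

The linear term slowly shrinks the numerical state. Treating it as an arbitrary error would cost a factor $\log N$, because the Lipschitz bound on $u_\theta$ is of order $1/\theta$. The field is much less sensitive to this particular displacement.

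**Proposition 2 (response to shrinkage).** *For $0<\theta\le\pi/4$ and $0\le\beta\le1$,*

$$\|u_\theta((I-\beta S)Y_\theta)-u_\theta(Y_\theta)\|\le C\beta\sqrt d.$$

We therefore compare the sampler with a slightly shrunken copy of the exact trajectory.

**Proposition 3 (endpoint error on any grid).** *For every grid $0=\theta_0<\dots<\theta_N=\pi/2$ with largest step $\delta$, the iteration (5) satisfies*

$$\|\hat y_N-y_{\pi/2}\|\le C\delta\sqrt d\,\log(e\kappa).$$

Define the worst-case error of a source by

$$\mathcal E_N(A;B)=\sup_{\mu\in\mathcal C(B)}W_{2,B}(P_{N,A,\mu},\mu).$$

**Theorem 1 (log-concave endpoint covariance optimum).** *For all $d\ge1$, $N\ge2$ and $A,B\succ0$,*

$$\mathcal G_N(A;B)\le\mathcal E_N(A;B)\le C\kappa\log(e\kappa)\,\mathcal G_N(A;B). \tag{6}$$

*In particular,*

$$\varepsilon_N\sqrt d\le\inf_{A\succ0}\mathcal E_N(A;B)\le\mathcal E_N(B;B)\le C\varepsilon_N\sqrt d, \tag{7}$$

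*and $c_0/N\le\varepsilon_N\le C/N$. The matrices $A$ and $B$ need not commute.*

Thus $O(1/\epsilon)$ matched steps give error at most $\epsilon\sqrt d$ in every dimension. This covers the uniform law on any convex body, as well as laws with exponential tails. An estimated covariance serves equally well when $\kappa$ is bounded. The proofs are in Appendices A.1–A.5.

### 2.3 AN EXACT OPTIMUM BEYOND GAUSSIAN TARGETS

On a smaller class the constant factor disappears. Let $\mathcal S(B)$ consist of the centred laws with density $e^{-U}$, where $U\in C^2(\mathbb R^d)$ and

$$B^{-1}\preceq\nabla^2U\preceq\tfrac98B^{-1}.$$

These laws have covariance between $\frac89B$ and $B$. No symmetry or product structure is assumed.

**Theorem 2 (exact minimax source).** *For all $d\ge1$, $N\ge2$ and $A,B\succ0$,*

$$\sup_{\mu\in\mathcal S(B)}W_{2,B}(P_{N,A,\mu},\mu)\ge\varepsilon_N\sqrt d,\qquad\textit{with equality iff }A=B.$$

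Under the matched source, the Gaussian is therefore a hardest member of $\mathcal S(B)$ at every step count (Appendix A.6). We have not optimized the number $9/8$.

## 3 MATCHING UNDER THE EUCLIDEAN METRIC

For Gaussian data, matching is optimal in both $W_2$ and $W_{2,B}$. For log-concave data the two metrics give different answers.

**Theorem 3 (Euclidean error of matching).** *For all $d\ge1$, $N\ge2$ and $B\succ0$,*

$$c_0\frac{\sqrt{d\|B\|_{\rm op}}}{N}\le\sup_{\mu\in\mathcal C(B)}W_2(P_{N,B,\mu},\mu)\le C\frac{\sqrt{d\|B\|_{\rm op}}}{N}. \tag{8}$$

*For $B_b=\operatorname{diag}(1,b,\dots,b)$, white noise satisfies*

$$\limsup_{b\downarrow0}\ \sup_{\mu\in\mathcal C(B_b)}W_2(P_{N,I,\mu},\mu)\le\frac CN. \tag{9}$$

The Gaussian target forces error at least $\varepsilon_N\sqrt{\operatorname{tr}B}$ for every $A$. Hence matching is Euclidean minimax up to a constant whenever $\operatorname{tr}B$ is comparable to $d\|B\|_{\rm op}$, and it never loses more than a factor $C\sqrt d$. By (9), a loss of this order does occur.

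The cause is a bias in the mean. On a product of suitably skewed laws, Euler shifts every coordinate by order $1/N$. A rotation can align the total shift with the leading eigenvector of $B$ without changing the covariance (Appendix A.7).

## 4 CONCLUSION AND FUTURE WORK

In the whitened metric, covariance matching is minimax up to a universal factor over all log-concave targets, and it is exactly and uniquely minimax over $\mathcal S(B)$. In the Euclidean metric its guarantee depends on the spectrum of $B$. All of these statements concern exact population fields and Gaussian sources. We do not know whether the upper Hessian bound in Theorem 2 can be removed, what the best dependence on $\kappa$ in (6) is, or which source is Euclidean minimax for a general spectrum.

## A PROOFS

**Setting.** The vector $X$ is centred and log-concave and satisfies (4). The Poincaré constant $C_P$ of a law is the least number such that $\operatorname{Var}f\le C_P\,\mathbb E|\nabla f|^2$ for all smooth $f$. We use two known bounds.

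- **(BL)** A law with density proportional to $e^{-\tau|x|^2/2}$ times a log-concave function has $C_P\le1/\tau$. In particular, its covariance is at most $I/\tau$ (Brascamp & Lieb, 1976).
- **(KLS)** Every log-concave law has $C_P\le C\|\operatorname{Cov}\|_{\rm op}$ (Bizeul et al., 2026, Theorem 1.1).

For $0<\theta<\pi/2$, let $e^{-V}$ be the density of $Y_\theta$, and let $K=\nabla^2V$. We often suppress $\theta$. Put

$$\tau=\tan^2\theta,\qquad \Psi(\xi)=\log\mathbb E\,e^{\xi\cdot X-\tau|X|^2/2},\qquad \Sigma=\nabla^2\Psi.$$

The derivatives of $\Psi$ at $\xi=sy/c^2$ are the cumulants of $X$ given $Y_\theta=y$. The posterior mean is thus $m_\theta(y)=\nabla\Psi(sy/c^2)$, and (BL) gives $0\preceq\Sigma\preceq I/\tau$. Differentiating the Gaussian convolution gives

$$c\nabla V(y)=\mathbb E[Z\mid Y_\theta=y],\qquad K=\frac{I-\tau\Sigma}{c^2},\qquad u_\theta=\frac{m_\theta-sy}{c}=\cot\theta\,(y-\nabla V). \tag{A.1}$$

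Hence $V$ is convex and $-\tan\theta\,I\preceq\nabla u_\theta\preceq\cot\theta\,I$. It follows that

$$0\preceq\nabla T_n\preceq\frac{\sin\theta_{n+1}}{\sin\theta_n}\,I\qquad(n\ge1). \tag{A.2}$$

On compact subintervals of $(0,\pi/2)$, each spatial derivative of $\Psi$ or $V$ of order at least two is bounded, because (BL) bounds all centred posterior moments. Also, $Y_\theta$ has moments of every order. These facts justify the differentiations and integrations by parts below.

Solve $\dot y_\theta=u_\theta(y_\theta)$ in both directions from a copy of $Y_{\pi/4}$. By the continuity equation, $y_\theta$ has the law of $Y_\theta$. Jensen's inequality and (4) give

$$\|y_\theta\|\le\sqrt d,\qquad\|\dot y_\theta\|\le\sqrt d. \tag{A.3}$$

The flow therefore extends in $L^2$ to both endpoints. The limit $y_0$ is standard Gaussian, and $y_{\pi/2}$ has the law of $X$.

### A.1 IDENTITIES ALONG THE EXACT FLOW

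Define

$$G=(c^2I+s^2S)^{-1},\qquad w=Gy-\nabla V,\qquad H=\nabla w=G-K,\qquad \mathcal L=\Delta-\nabla V\cdot\nabla.$$

Then $G\succeq I$, $0\preceq SG\preceq I$, and $I-c^2G=s^2SG$. The operator $\mathcal L$ acts componentwise. Inside expectations, fields are evaluated at $y_\theta$. Put

$$\mathcal I=\mathbb E|w|^2,\qquad\mathcal J=\mathbb E|H|^2,\qquad\mathcal Q=\mathbb E|\nabla H|^2.$$

Let $\ell=-\log\sin\theta$. Differentiation along the flow with respect to $\ell$ is the operator $D=\partial_\ell+(\nabla V-y)\cdot\nabla$.

**Lemma A.1 (acceleration and dissipation).** *For any matrix $0\prec S\preceq I$ in these definitions, whether or not it equals $\operatorname{Cov}X$,*

$$a_\theta=SG\,\nabla V-\cot^2\theta\,\mathcal Lw, \tag{A.4}$$

$$DH=\mathcal LH+2H-2(GH+HK), \tag{A.5}$$

$$\mathbb E|\mathcal Lw|^2=\mathcal Q+\mathbb E\operatorname{tr}(H^2K),\qquad -\tfrac12\partial_\ell\mathcal J=\mathcal Q+2\,\mathbb E\operatorname{tr}\big(H^2(K+G-I)\big). \tag{A.6}$$

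*Moreover,*

$$2\mathcal J\le-\partial_\ell\mathcal I,\qquad 2\,\mathbb E|\mathcal Lw|^2\le-\partial_\ell\mathcal J. \tag{A.7}$$

*Proof.* The density $p=e^{-V}$ solves $\partial_\ell p=\Delta p+\operatorname{div}(yp)$, which is equivalent to $DV=\Delta V-d$. For scalar $f$ we have $\nabla Df=D\nabla f+(K-I)\nabla f$ and $\nabla\mathcal Lf=\mathcal L\nabla f-K\nabla f$. Differentiating once and then again yields

$$D\nabla V=\mathcal L\nabla V+\nabla V,\qquad DK=\mathcal LK+2K-2K^2.$$

We also have $\partial_\ell G=2G-2G^2$, $Dy=\nabla V-y$, and $\mathcal Lw=-G\nabla V-\mathcal L\nabla V$. Subtraction gives (A.5) and

$$Dw=\mathcal Lw+(I-2G)w.$$

Along the flow, $d/d\theta=-\cot\theta\,D$. Differentiating $\dot y=\cot\theta\,(y-\nabla V)$ gives

$$a_\theta=s^{-2}\nabla V+\cot^2\theta\,\mathcal L\nabla V=s^{-2}(I-c^2G)\nabla V-\cot^2\theta\,\mathcal Lw,$$

which is (A.4).

Integration by parts reads $\mathbb E[f\mathcal Lg]=-\mathbb E[\nabla f\cdot\nabla g]$. Combined with the rule for $\nabla\mathcal L$, it gives the first identity in (A.6). Applied to $\partial_\ell\mathcal J=2\,\mathbb E\operatorname{tr}(H\,DH)$, it gives the second. In the same way,

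$$\partial_\ell\mathcal I=-2\mathcal J-2\,\mathbb E\langle w,(2G-I)w\rangle.$$

Now (A.7) follows from $K\succeq0$ and $G\succeq I$. ∎

### A.2 FISHER INFORMATION AT THE TWO ENDS

In Appendices A.2–A.5 we take $S=\operatorname{Cov}X$.

**Lemma A.2 (source end).** *For $0<\theta\le\pi/4$,*

$$\|w\|\le Cs^3\sqrt d,\qquad\|\dot y_\theta\|\le Cs\sqrt d,\qquad\|m_\theta(y_\theta)-sSy_0\|\le Cs^2\sqrt d.$$

*Proof.* Let $g$ be a smooth compactly supported vector field, and put $\bar g(x)=\mathbb E\,g(sx+cZ)$. Integrate by parts, first in $Y_\theta$ and then in $Z$:

$$\begin{aligned}\mathbb E\langle w,g\rangle&=\mathbb E\langle GY_\theta,g(Y_\theta)\rangle-\mathbb E\operatorname{div}g(Y_\theta)\\&=s\,\mathbb E\langle GX,\bar g(X)\rangle-s\,\mathbb E\operatorname{tr}\big(SG\nabla\bar g(X)\big)=s\,\mathbb E\langle GX,\tilde g(X)\rangle,\end{aligned}$$

where $\tilde g(x)=\bar g(x)-\mathbb E\bar g(X)-(\mathbb E\nabla\bar g(X))x$. Both $\tilde g(X)$ and $\nabla\tilde g(X)$ are centred. Two applications of (KLS) therefore give $\|\tilde g(X)\|\le C\|\nabla^2\bar g(X)\|$.

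Next, $\partial_{ij}\bar g(x)=\tau\,\mathbb E[(Z_iZ_j-\mathbf 1_{i=j})g(sx+cZ)]$. Bessel's inequality for the second-degree Hermite polynomials gives $\|\nabla^2\bar g(X)\|\le\sqrt2\,\tau\|g(Y_\theta)\|$. Since $G\preceq2I$ and $\tau\le2s^2$, duality proves the first bound.

By (A.1),

$$\dot y_\theta=\cot\theta\,\big((I-G)y_\theta+w\big),\qquad m_\theta(y_\theta)=sSGy_\theta+\frac{c^2}{s}w.$$

The other two bounds follow from $\|G-I\|_{\rm op}\le2s^2$ and $\|y_\theta-y_0\|\le\theta\sqrt d$. ∎

At the other end, the trivial bound $\|\nabla V\|\le\sqrt d/c$ just fails to be integrable. We improve it by using the posterior mean at a small angle as a comparison point for the convex function $V$.

**Lemma A.3 (data end).** *Let $\chi(c)=\min\{1,(\kappa^2c)^{1/3}\}$. For $0<\theta<\pi/2$,*

$$\|\nabla V\|+\|Gy_\theta\|+\|w\|\le C\sqrt d\,\chi(c)/c.$$

*Proof.* We have $\|Gy_\theta\|^2=\operatorname{tr}G\le d\min\{c^{-2},\kappa\}$, which gives the claim for this term. It remains to bound $f=c\|\nabla V\|/\sqrt d$. By (A.1), $f\le1$, so we may assume $\theta\ge\pi/4$.

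Take $X$ independent of the whole flow, and put $Z=y_0$ and $Y=sX+cZ$. For $0<\alpha\le\pi/4$, let $M=m_\alpha(y_\alpha)$. This vector has the law of a conditional expectation of $X$. With $V=V_\theta$, two applications of Jensen's inequality give

$$\mathbb EV(sM)\le\mathbb EV(sX)\le\mathbb EV(Y).$$

Convexity also gives $V(sM)\ge V(Y)+\langle\nabla V(Y),sM-Y\rangle$. Consequently,

$$s\,\mathbb E\langle\nabla V(Y),M\rangle\le\mathbb E\langle\nabla V(Y),Y\rangle=d.$$

On the other hand, (A.1) and (4) give

$$\mathbb E\langle\nabla V(Y),SZ\rangle=c\,\mathbb E\langle\nabla V,S\nabla V\rangle\ge\frac{f^2d}{\kappa c},$$

and Lemma A.2 gives $\|M-\sin\alpha\,SZ\|\le C\alpha^2\sqrt d$. Hence

$$\frac ds\ge\frac{\sin\alpha}{\kappa c}f^2d-\frac{C\alpha^2}{c}fd.$$

It follows that $f^2\le C\kappa(c/\alpha+\alpha f)$, and so $f^2\le C(\kappa c/\alpha+\kappa^2\alpha^2)$. The choice $\alpha=\frac\pi4(c/\kappa)^{1/3}$ gives $f\le C(\kappa^2c)^{1/3}$. ∎

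### A.3 INTEGRATED ACCELERATION (PROPOSITION 1)

*Proof of Proposition 1.* By (A.4),

$$a_\theta-Sy_\theta=S(G^2-I)y_\theta-SGw-\cot^2\theta\,\mathcal Lw.$$

For $\theta\le\pi/4$, the first two terms have norm at most $Cs^2\sqrt d$, by Lemma A.2. For $\theta\ge\pi/4$, they have norm at most $C\sqrt d\,\chi(c)/c$, by Lemma A.3 and $\|SG\|_{\rm op}\le1$. Since $\int_0^1\chi(c)\,dc/c=3+2\log\kappa$, their contribution has the required size.

The third term contributes $\int_0^\infty cs^{-2}\|\mathcal Lw\|\,d\ell$. Regard $\mathcal I$ and $\mathcal J$ as functions of $\ell$, and let $b=\min\{\ell,1\}$. By (A.7), $\mathcal J$ is nonincreasing and $b\mathcal J(\ell)\le\mathcal I(\ell-b/2)$. Cauchy–Schwarz and (A.7) then give

$$\int_\ell^{\ell+b}\|\mathcal Lw\|\le\big(b\mathcal J(\ell)/2\big)^{1/2}\le\mathcal I(\ell-b/2)^{1/2}.$$

We apply this on two families of intervals.

- On $[n,n+1]$ with $n\ge1$, we have $cs^{-2}\le e^{2n+2}$. Lemma A.2 gives $\mathcal I(n-\frac12)^{1/2}\le Ce^{-3n}\sqrt d$. These intervals contribute at most $C\sqrt d$.
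- On $[\ell,2\ell]$ with $\ell=2^{-n}$ and $n\ge1$, we have $cs^{-2}\le C\sqrt\ell$. Lemma A.3 gives $\mathcal I(\ell/2)^{1/2}\le C\sqrt{d/\ell}\,\chi(\sqrt\ell)$. These intervals contribute at most $C\sqrt d\sum_n\chi(2^{-n/2})\le C\sqrt d\log(e\kappa)$. ∎

In particular, $\|a_\theta\|$ is integrable. By Lemma A.2, $\dot y_\theta\to0=u_0(y_0)$ in $L^2$ as $\theta\downarrow0$. Variation of constants for $\ddot y+y=a$ therefore holds on every grid interval, including the first and the last. Writing $y_n=y_{\theta_n}$, it reads

$$y_{n+1}-T_n(y_n)=\int_{\theta_n}^{\theta_{n+1}}\sin(\theta_{n+1}-\theta)\,a_\theta\,d\theta. \tag{A.8}$$

### A.4 RESPONSE TO SHRINKAGE (PROPOSITION 2)

*Proof of Proposition 2.* We first bound two derivatives of $\Psi$ at an arbitrary point. Let $\zeta$ be the centred posterior vector at that point, so that $\operatorname{Cov}\zeta=\Sigma$. Let $M$ and $M'$ be symmetric matrices of operator norm at most one. By (BL), $\operatorname{Var}(\zeta^\top M\zeta)\le4\operatorname{tr}\Sigma/\tau$. The cumulant formulas are

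$$\nabla\operatorname{tr}\Sigma=\mathbb E\big[\zeta(|\zeta|^2-\operatorname{tr}\Sigma)\big],$$

$$\nabla^4\Psi[M,M']:=\sum_{i,j,k,l}M_{ij}M'_{kl}\,\partial_{ijkl}\Psi=\operatorname{Cov}(\zeta^\top M\zeta,\zeta^\top M'\zeta)-2\operatorname{tr}(M\Sigma M'\Sigma).$$

Cauchy–Schwarz and $\Sigma\preceq I/\tau$ imply

$$\tau|\nabla\operatorname{tr}\Sigma|\le2\sqrt{\operatorname{tr}\Sigma},\qquad\tau\,\big|\nabla^4\Psi[M,M']\big|\le6\operatorname{tr}\Sigma. \tag{A.9}$$

Now put $\xi=sY_\theta/c^2=\tau X+\sqrt\tau Z$ and $\Pi=I-\beta S$. For the rest of the proof, derivatives of $\Psi$ are evaluated at $\Pi\xi$. The matrix $S\Pi$ is symmetric and has operator norm at most one.

Let $g(\beta)=\mathbb E\operatorname{tr}\Sigma$. Then $g(0)=\mathbb E|X-m_\theta(Y_\theta)|^2\le d$. Differentiating and integrating by parts in $Z$ gives

$$g'(\beta)=-\tau\,\mathbb E\langle\nabla\operatorname{tr}\Sigma,SX\rangle-\tau\,\mathbb E\nabla^4\Psi[I,S\Pi].$$

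By (A.9), $g'\le2\sqrt{dg}+6g\le d+7g$. Grönwall's inequality gives $g\le Cd$ on $[0,1]$.

Finally,

$$\partial_\beta\,m_\theta(\Pi Y_\theta)=-\tau\Sigma SX-\sqrt\tau\,\Sigma SZ.$$

The first term has norm at most $\sqrt d$. For the second, use $\tau\Sigma^2\preceq\Sigma$ and integrate by parts twice in $Z$:

$$\tau\,\mathbb E|\Sigma SZ|^2\le\mathbb E[Z^\top S\Sigma SZ]=\mathbb E\operatorname{tr}(S\Sigma S)+\tau\,\mathbb E\nabla^4\Psi[S\Pi,S\Pi]\le7g(\beta).$$

Thus $\|m_\theta(\Pi Y_\theta)-m_\theta(Y_\theta)\|\le C\beta\sqrt d$. The claim follows from $u_\theta=(m_\theta-sy)/c$ and $c\ge1/\sqrt2$. ∎

### A.5 ENDPOINT ERROR (PROPOSITION 3 AND THEOREM 1)

*Proof of Proposition 3.* Put $\beta_n=\sum_{k<n}(1-\cos\delta_k)$ if $\theta_n\le\pi/4$, and $\beta_n=0$ otherwise. Then $0\le\beta_n\le\min\{1,\delta\theta_n/2\}$. Define

$$z_n=(I-\beta_nS)y_n,\qquad e_n=z_{n+1}-T_n(z_n).$$

We have $z_0=\hat y_0$ and $z_N=y_N$. The Lipschitz constants in (A.2) telescope, so

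$$\|\hat y_N-y_N\|\le\sum_{n<N}\frac{\|e_n\|}{\sin\theta_{n+1}}. \tag{A.10}$$

By (A.8),

$$\begin{aligned}e_n={}&\int_{\theta_n}^{\theta_{n+1}}\sin(\theta_{n+1}-\theta)(a_\theta-Sy_\theta)\,d\theta+S\int_{\theta_n}^{\theta_{n+1}}\sin(\theta_{n+1}-\theta)(y_\theta-y_{n+1})\,d\theta\\&+(\beta_n+1-\cos\delta_n-\beta_{n+1})Sy_{n+1}\\&+\beta_nS(\cos\delta_n\,y_n-y_{n+1})+\sin\delta_n\,\big(u_{\theta_n}(y_n)-u_{\theta_n}(z_n)\big).\end{aligned}$$

We bound the contributions of these five terms to (A.10), using (A.3) and $\sin\theta_{n+1}\ge2\theta_{n+1}/\pi$.

- The first contributes at most $C\delta\sqrt d\log(e\kappa)$, by Proposition 1.
- The second has norm at most $\delta_n^3\sqrt d$. It contributes at most $C\sqrt d\sum_n\delta_n^2\le C\delta\sqrt d$.
- The coefficient in the third vanishes if $\theta_{n+1}\le\pi/4$ and is nonnegative otherwise. These coefficients sum to $\sum_n(1-\cos\delta_n)\le\pi\delta/4$, so the contribution is at most $C\delta\sqrt d$.
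- The last two vanish unless $0<\theta_n\le\pi/4$. In that case their norms are at most $C\beta_n\delta_n\sqrt d$, by (A.3) and Proposition 2. Since $\beta_n\le C\delta\sin\theta_{n+1}$, they contribute at most $C\delta\sqrt d$. ∎

**Lemma A.4 (size of the Gaussian error).** *Let $\Lambda(r)=(\sqrt r+1/\sqrt r)/2$, and let $\delta$ be the largest step of the grid (1). Then*

$$c_0\min\{1,\Lambda(r)/N\}\le\varepsilon_N(r)\le\delta\le2\min\{1,\Lambda(r)/N\}.$$

*Proof.* Replacing $r$ by $1/r$ reverses the order of the steps, so assume $r\ge1$. The function $\theta(t)=\arctan\frac{t}{(1-t)\sqrt r}$ satisfies

$$\theta'(t)=(\cos\theta+\sqrt r\sin\theta)^2/\sqrt r\le2\Lambda(r). \tag{A.11}$$

This gives the last inequality. Also $\varepsilon_N(r)\le\frac12\sum_n\delta_n^2\le\pi\delta/4$.

When $\theta\ge\pi/4$ we have $\theta'\ge\Lambda(r)/2$. The interval $[\pi/4,\pi/2]$ is therefore covered by at most $1+\pi N/(2\Lambda(r))$ steps. Cauchy–Schwarz gives $\sum_n\delta_n^2\ge c_0\min\{1,\Lambda(r)/N\}$. The first inequality now follows from $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$. ∎

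*Proof of Theorem 1.* The lower bound in (6) is (2). For the upper bound, $A\preceq r_dB$ implies $|B^{-1/2}x|\le\sqrt\kappa\,|\sqrt{r_1}A^{-1/2}x|$. Proposition 3 and Lemma A.4 therefore give

$$\mathcal E_N(A;B)\le C\sqrt{\kappa d}\,\log(e\kappa)\min\{1,\Lambda(r_1)/N\}.$$

For every $k$ we have $\Lambda(r_1)\le\sqrt\kappa\,\Lambda(r_k)$. By Lemma A.4, $\sqrt d\min\{1,\Lambda(r_1)/N\}\le C\sqrt\kappa\,\mathcal G_N(A;B)$, which proves (6). Equation (7) follows from (3) and the case $A=B$. The order of $\varepsilon_N$ is Lemma A.4 at $r=1$. ∎

### A.6 THE EXACT MINIMAX SOURCE (THEOREM 2)

Use the grid (1) with $r=1$. Define

$$q_n=\prod_{k=n+1}^{N-1}\cos\delta_k,\qquad\omega(\theta)=\frac{q_n\sin(\theta_{n+1}-\theta)}{\varepsilon_N}\quad\text{for }\theta_n\le\theta<\theta_{n+1}.$$

The sum $\sum_nq_n(1-\cos\delta_n)$ telescopes to $\varepsilon_N$, so $\omega$ is a probability density on $[0,\pi/2]$.

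**Lemma A.5 (the error weights).** *For every $N\ge2$, we have $q_n\ge\frac23$, $\omega\le\frac{11}5$, and $\int\omega\sin^2\theta\,d\theta\le\frac35$.*

*Proof.* Cauchy–Schwarz and (A.11) give

$$\frac{\pi^2}{4N}\le\sum_n\delta_n^2\le\frac1N\int_0^1\theta'(t)^2dt=\frac{1+\pi/2}{N}.$$

Hence $q_n\ge1-(1+\pi/2)/(2N)>2/3$ for $N\ge4$. For $N=2$ and $N=3$, the smallest value $q_0$ is $1/\sqrt2$ and $8/(5\sqrt5)$, respectively. Both exceed $2/3$.

Next,

$$N\varepsilon_N\ge N\big(1-e^{-\pi^2/(8N)}\big)\ge2\big(1-e^{-\pi^2/16}\big)>0.92.$$

Together with $\delta_n\le2/N$, this gives $\omega\le11/5$.

For the last claim, put $\omega_0(\theta)=\sin(\theta_{n+1}-\theta)$ on the $n$th interval. Both $\omega_0$ and $\cos2\theta$ decrease there. Chebyshev's integral inequality gives

$$\int\omega_0\cos2\theta\,d\theta\ge\sum_n\frac{1-\cos\delta_n}{\delta_n}\int_{\theta_n}^{\theta_{n+1}}\cos2\theta\,d\theta=0,$$

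where the sum vanishes because the grid is symmetric about $\pi/4$. Thus $\int\omega_0s^2\le\int\omega_0c^2$. Since $\frac23\le q_n\le1$, we get $\int\omega s^2\le\frac32\int\omega c^2$, which is the claim. ∎

*Proof of Theorem 2.* The class contains $\mathcal N(0,B)$. By (2) and (3), the supremum is at least $\varepsilon_N\sqrt d$, and it is strictly larger if $A\ne B$. It remains to bound the error by $\varepsilon_N\sqrt d$ when $A=B$. After whitening, we may take $A=B=I$.

*Reduction to a weighted average.* We use Lemma A.1 with the reference matrix $S=I$, so that $G=I$ and $H=I-K$. The posterior potential has Hessian between $(1+\tau)I$ and $(\frac98+\tau)I$. By (BL) and the Cramér–Rao inequality,

$$(\tfrac98+\tau)^{-1}I\preceq\Sigma\preceq(1+\tau)^{-1}I.$$

Equation (A.1) gives $H=\tau((1+\tau)\Sigma-I)$. With $\lambda=\sin^2\theta$, it follows that

$$-\tfrac\lambda8I\preceq H\preceq0. \tag{A.12}$$

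Since $\nabla u_\theta=\cot\theta\,H$, the upper bound in (A.2) improves to $\cos\delta_n\,I$. Propagating the local errors (A.8) gives

$$\|\hat y_N-y_N\|\le\varepsilon_N\int\omega\,\|a_\theta\|\,d\theta\le\varepsilon_N\Big(\int\omega\,\|a_\theta\|^2d\theta\Big)^{1/2}.$$

It suffices to prove $\int\omega F\,d\theta\le0$, where $F=\|a_\theta\|^2-d$.

*A differential inequality.* Put $h=-\mathbb E\operatorname{tr}H$ and $\mathcal P=-\mathbb E\operatorname{tr}H^3$. Both are nonnegative. Integration by parts gives $\mathbb E|\nabla V|^2=d+h$ and $\mathbb E\langle\nabla V,\mathcal Lw\rangle=h+\mathcal J$. By (A.4) and (A.6),

$$F=h-2\cot^2\theta\,(h+\mathcal J)+\cot^4\theta\,(\mathcal Q+\mathcal J+\mathcal P).$$

Since $\partial_\ell=-2\lambda\partial_\lambda$, equations (A.5) and (A.6) give

$$\lambda\partial_\lambda h=h+\mathcal J,\qquad\lambda\partial_\lambda\mathcal J=\mathcal Q+2\mathcal J+2\mathcal P.$$

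For $\varphi(\lambda)=h/\lambda$, these identities say that $\varphi'=\mathcal J/\lambda^2$ and $\varphi''=(\mathcal Q+2\mathcal P)/\lambda^3$. Thus $\varphi$ is nonnegative, nondecreasing and convex on $(0,1)$. By (A.12), $\varphi\le d/8$ and $\varphi'\le\varphi/8$. Substituting $\cot^2\theta=(1-\lambda)/\lambda$ and $\mathcal Q+\mathcal P\le\lambda^3\varphi''$, we obtain

$$F\le(3\lambda-2)\varphi+(1-\lambda)(1-3\lambda)\varphi'+\lambda(1-\lambda)^2\varphi''.$$

*Averaging.* Let $\varphi_*=\varphi(2/3)$ and $j=\sup\varphi'$. Then $j\le(\varphi_*+j/3)/8$, so $j\le\frac3{23}\varphi_*$. We also have $(3\lambda-2)(\varphi-\varphi_*)\le3(\lambda-\frac23)^2j$. The convex function $3(\lambda-\frac23)^2+(1-3\lambda)_+$ lies below its chord $\frac73-2\lambda$ on $[0,1]$. Therefore

$$F\le(3\lambda-2)\varphi_*+(\tfrac73-2\lambda)j+\lambda(1-\lambda)^2\varphi''.$$

The first two terms form a nondecreasing affine function of $\lambda$. By Lemma A.5, their average is at most $-\frac15\varphi_*+\frac{17}{15}j$. For the last term,

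$$\int\omega\,\lambda(1-\lambda)^2\varphi''\,d\theta\le\frac{11}{10}\int_0^1\lambda^{1/2}(1-\lambda)^{3/2}\varphi''\,d\lambda\le\frac{11}{30}j,$$

because $\lambda^{1/2}(1-\lambda)^{3/2}\le3\sqrt3/16<1/3$. Altogether,

$$\int\omega F\,d\theta\le-\tfrac15\varphi_*+\tfrac32j\le\big(\tfrac9{46}-\tfrac15\big)\varphi_*\le0.\qquad∎$$

### A.7 THE EUCLIDEAN ERROR (THEOREM 3)

**Lemma A.6 (bias of the mean).** *There is a centred log-concave law $\nu$ on $\mathbb R$ with unit variance such that, for every $N\ge2$, the mean of $P_{N,1,\nu}$ is at most $-c_0/N$.*

*Proof.* Let $\nu$ have density $1+\eta\psi$ with respect to $\mathcal N(0,1)$, where

$$\psi(x)=e^{1/2}\sin x-\tfrac12e^2\sin2x.$$

The function $\psi$ is odd, and $\mathbb E[Z\psi(Z)]=\mathbb E\psi'(Z)=0$. Its derivatives are bounded. For small $\eta>0$, $\nu$ is therefore a centred log-concave probability law with unit variance. The constants below do not depend on $\eta$ or $N$.

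The density of $Y_\theta$ with respect to $\mathcal N(0,1)$ is $1+\eta\psi_\theta$, where $\psi_\theta(y)=e^{s^2/2}\sin(sy)-\frac12e^{2s^2}\sin(2sy)$. By (A.1),

$$u_\theta=\frac{\eta c\,f_\theta}{1+\eta\psi_\theta},\qquad f_\theta(y)=e^{s^2/2}\cos(sy)-e^{2s^2}\cos(2sy).$$

Uniformly in $\theta$ and $y$, this gives

$$|u_\theta|+|\partial_yu_\theta|\le C\eta,\qquad|\partial_\theta u_\theta|\le C\eta(1+|y|),\qquad\partial_yu_\theta=\eta c\,\partial_yf_\theta+O(\eta^2).$$

In particular, $\|\dot y_\theta\|+\|\ddot y_\theta\|\le C\eta$.

By (A.11), $1/N\le\delta_n\le2/N$. Put $\rho_n=\prod_{k<n}\cos\delta_k$, so that $1-\rho_n\le C/N$. The defect

$$\rho_{n+1}y_{n+1}-T_n(\rho_ny_n)=\rho_n\big[\cos\delta_n(y_{n+1}-y_n)-\sin\delta_n\,\dot y_{\theta_n}\big]+\sin\delta_n\big[\rho_nu_{\theta_n}(y_n)-u_{\theta_n}(\rho_ny_n)\big]$$

has norm at most $C\eta/N^2$. Each $T_n$ is $(1+C\eta/N)$-Lipschitz. Hence $\|\hat y_n-\rho_ny_n\|\le C\eta/N$.

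Since $\mathbb Eu_{\theta_n}(y_n)=0$, it follows that

$$\mathbb Eu_{\theta_n}(\hat y_n)=-\int_{\rho_n}^1\mathbb E\big[y_n\,(\partial_yu_{\theta_n})(\rho y_n)\big]\,d\rho+O(\eta^2/N).$$

In this integral, replace $\partial_yu_\theta$ by $\eta c\,\partial_yf_\theta$, and replace the law of $y_n$ by $\mathcal N(0,1)$. Each replacement costs $O(\eta^2/N)$. With $v_n=(1-\rho_n^2)\sin^2\theta_n$, we get

$$\begin{aligned}\mathbb Eu_{\theta_n}(\hat y_n)&=\eta\cos\theta_n\,\mathbb E[f_{\theta_n}(\rho_nZ)-f_{\theta_n}(Z)]+O(\eta^2/N)\\&=\eta\cos\theta_n\,(e^{v_n/2}-e^{2v_n})+O(\eta^2/N)\le-\tfrac32\eta v_n\cos\theta_n+C\eta^2/N.\end{aligned}$$

At least $N/4$ indices satisfy $N/3\le n\le2N/3$. For these, $\frac13\le\theta_n\le\frac\pi2-\frac13$ and $1-\rho_n^2\ge1-e^{-1/(3N)}$, so $v_n\cos\theta_n\ge c_0/N$. Taking means in (5) and using $\frac23\le q_n\le1$ gives

$$\mathbb E\hat y_N=\sum_nq_n\sin\delta_n\,\mathbb Eu_{\theta_n}(\hat y_n)\le\frac{-c_0\eta+C\eta^2}{N}.$$

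Fix a sufficiently small universal $\eta$. ∎

*Proof of Theorem 3.* The upper bound in (8) follows from Theorem 1 and $W_2\le\|B\|_{\rm op}^{1/2}W_{2,B}$.

For the lower bound, let $X\sim\nu^{\otimes d}$. Choose an orthogonal matrix $O$ that maps $d^{-1/2}(1,\dots,1)$ to a leading eigenvector of $B$. The law $\mu$ of $B^{1/2}OX$ belongs to $\mathcal C(B)$. The sampler acts coordinatewise on product laws and commutes with invertible linear maps, so $P_{N,B,\mu}$ is the image of $P_{N,1,\nu}^{\otimes d}$ under $B^{1/2}O$. By Lemma A.6, its mean has norm at least $c_0\sqrt{d\|B\|_{\rm op}}/N$. The distance between two means is a lower bound for $W_2$, which proves (8).

For (9), fix $d$ and $N$, and take any $b_i\downarrow0$ and $\mu_i\in\mathcal C(B_{b_i})$. Centred log-concave laws on $\mathbb R$ with unit variance have uniformly exponential tails and form a $W_2$-compact set. Along a subsequence, $\mu_i$ therefore converges in $W_2$ to the law $\mu_\infty$ of $(X_1,0,\dots,0)$, where $X_1$ has such a law.

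Consider the maps (5) for the target $\mu_i$, with source $\mathcal N(0,I)$ and $r=1$. For $0<\theta<\pi/2$, the value $m_\theta(y)$ is a ratio of integrals of bounded continuous functions against the target. The maps $T_n$ thus converge pointwise to those of $\mu_\infty$. They are uniformly Lipschitz by (A.2), so their compositions converge in $L^2(\mathcal N(0,I))$. Hence

$$W_2(P_{N,I,\mu_i},\mu_i)\to W_2(P_{N,I,\mu_\infty},\mu_\infty).$$

For $\mu_\infty$, the first coordinate runs the matched one-dimensional sampler. The other coordinates end at zero, because $T_{N-1}=m_{\theta_{N-1}}$. Theorem 1 with $d=1$ bounds the limit by $C/N$. Since the sequence was arbitrary, (9) follows. ∎

## B RELATED WORK

**Source and schedule design.** The finite-step source problem, its Gaussian solution and the cosine product in (1) are due to Anonymous (2026). An angular form of the deterministic update appears earlier in Salimans & Ho (2022). Claustre et al. (2026) and Levy & Elad (2026) design interpolation schedules for Gaussian targets. Zhou et al. (2026) analyze sampling from non-Gaussian sources. Here the path is fixed, the source is Gaussian, and the target ranges over a nonparametric class.

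**Wasserstein rates for deterministic samplers.** Gao & Zhu (2024) treat smooth, strongly log-concave targets. Stéphanovitch (2026) and Vardanyan & Dalalyan (2026) relax those assumptions. They also allow some non-log-concave targets and estimated fields, which we do not. Their hypotheses exclude exponential tails, for which the exact transport from a Gaussian cannot be Lipschitz. Propositions 1 and 2 take the place of that Lipschitz control.

**Fisher information and log-concavity.** The exact flow is a reparametrization of the reverse heat flow of Kim & Milman (2012). Lemma A.1 is a Bakry–Émery computation, and the first identity in (A.6) is the integrated Bochner formula (Bakry et al., 2014). The first estimate of Lemma A.2 adapts the higher-order Stein kernel argument of Fathi (2018), which builds on Ledoux et al. (2014) and Courtade et al. (2017). Ball & Nguyen (2012) used a spectral gap to control the entropy of a log-concave law, and Lemma A.3 is a related estimate at each small noise level. The tilted laws in Appendix A.4 are those of stochastic localization (Eldan, 2013). The KLS theorem enters only through Lemma A.2. Its proof by Bizeul et al. (2026) rests on a criterion of Song and Zhang, and Balasubramanian & Kasiviswanathan (2026) give a concurrent proof.
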